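\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Regret under Temporal Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit online algorithms guarantee a static regret of order $\min\{V_T,\sqrt T\}$, where $V_T$ is the temporal variability of the losses. We show that for Lipschitz convex losses in $d$ dimensions this rate can be improved to $\min\{V_T,\,d^{1/4}\sqrt{V_T},\,\sqrt T\}$, in any norm, without smoothness and without logarithmic factors. On the Euclidean ball the new rate is optimal. We then go beyond the total variability: for every non-increasing sequence of bounds on the change of the loss in each round, we determine the minimax regret on the ball up to a universal constant. One deterministic algorithm attains all these rates, with no knowledge of the variability, the Lipschitz constant, or the horizon.
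\end{abstract}

\section{Introduction}

Online convex optimization is a game between a learner and an adversary. In round $t=1,\dots,T$ the learner picks $\bx_t$ in a convex set $V\subset\R^d$, observes a convex function $\ell_t$, and is charged $\ell_t(\bx_t)$. Its regret with respect to $\bu\in V$ is
\[
R_T(\bu)\triangleq\sum_{t=1}^T\big(\ell_t(\bx_t)-\ell_t(\bu)\big),
\]
and we write $R_T\triangleq\max_{\bu\in V}R_T(\bu)$. Subgradient methods achieve $R_T=\mathcal O(\sqrt T)$ \citep{Zin03}. A learner that sees the whole loss can do better when the losses change slowly. Their change is measured by the \emph{temporal variability} $V_T$, or by its version with boundary terms:
\[
V_T\triangleq\sum_{t=2}^T\max_{V}\,(\ell_t-\ell_{t-1}),\qquad \bar V_T\triangleq V_T+\max_V\ell_1-\min_V\ell_T~.
\]
The main theorem of \citet{CO20} states that their algorithm AdaImplicit satisfies
\begin{equation}\label{eq:old}
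R_T\le\min\Big\{2\big(\ell_1(\bx_1)-\ell_T(\bx_{T+1})+V_T\big),\ 2D\sqrt{3\textstyle\sum_{t}\|\bg_t\|_\star^2}\Big\},
\end{equation}
where $D$ measures the size of $V$ and $\bg_t\in\partial\ell_t(\bx_t)$. They also prove a lower bound linear in $V_T$, but, as they note, it lets the Lipschitz constant $L$ grow with $V_T$. So it leaves open whether \eqref{eq:old} is optimal for a given $L$.

Our first contribution (Theorem~\ref{thm:main}) shows that it is not. We give an algorithm, AdaChain, that keeps both guarantees in \eqref{eq:old}, up to constants and a boundary term, and also satisfies
\[
R_T\le 100\,d^{1/4}\sqrt{DL\bar V_T}~.
\]
This is the smallest of the three rates when $\sqrt d\ll\bar V_T/(DL)\ll T/\sqrt d$. For fixed $d$ and $\bar V_T=\sqrt T$, it replaces $\sqrt T$ by $T^{1/4}$.

The total variability does not distinguish a few jumps from a slow drift, and the latter is much easier. Our second contribution is a bound for the same algorithm in terms of the changes in the individual rounds, together with a lower bound (Theorem~\ref{thm:lower}) that matches it for \emph{every} non-increasing sequence of changes. Both upper bounds come from a potential built in Section~\ref{sec:pot} and analyzed in Section~\ref{sec:stab}. In Section~\ref{sec:rates} we derive explicit rates and give losses on which AdaImplicit has regret $\Omega(\sqrt T)$ while AdaChain has regret $\mathcal O(\sqrt{\ln T})$. Our results concern regret only: we do not claim that AdaChain runs in polynomial time.

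\section{Related Work}

\textbf{Temporal Variability.} The notion comes from \citet{BGZ15}. It was connected to implicit updates \citep{KW97,KB10} in \citep{CO20}. Later work extends \eqref{eq:old} to dynamic regret \citep{CO21} and to Follow-the-Regularized-Leader \citep{ChO23}, with the same linear dependence on $V_T$.

\textbf{Optimism.} Using the last loss as a guess of the next one is the idea of optimistic algorithms \citep{Chi12,RS13}. With implicit steps, it gives bounds in terms of the variation of the \emph{gradients} even for non-smooth losses \citep{JC22,Che23}. However, two non-smooth losses can be uniformly close while their gradients are far apart. Adding optimism to exponential weights on $V$ \citep[see][]{HEK18} gives, by a standard argument, regret $\mathcal O\big(DL+\sqrt{d\ln T\sum_tv_t^2}\big)$, where $v_t$ is the oscillation of $\ell_t-\ell_{t-1}$. We regard this bound as folklore and compare with it in Section~\ref{sec:rates}.

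\textbf{Small Losses.} The closest recent result is due to \citet{Sak26}. For $1$-Lipschitz convex losses on the Euclidean unit ball, it gives regret $\mathcal O(\sqrt d+d^{1/4}\sqrt{\Delta^\star})$ with $\Delta^\star=\min_{\bu}\sum_t(\ell_t(\bu)-\min\ell_t)$, and a matching lower bound. A single change of the loss can make $\Delta^\star$ linear in $T$, so this is not a variability bound. Still, we show in Section~\ref{sec:rates} that a short reduction to it gives a second proof of our $d^{1/4}$ upper bound in the Euclidean case with known $L$. That route does not give the round-by-round bound.

\textbf{Techniques.} Exponential weights at several scales go back to \citep{CL99,GG15}. Centroids of strongly log-concave measures were used by \citet{BKLLS20} to chase nested convex bodies, and \citet{CLW26} removed the logarithmic factors in that problem with a different multi-level potential. We use the Pr\'ekopa--Leindler inequality in the way of \citet{Mau91} and \citet{BL00}. Our tuning is a multi-scale version of those of AdaHedge \citep{REGK14} and AdaImplicit.

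\section{Definitions}

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. The set $V$ is compact and convex. We assume it has non-empty interior, since otherwise we can work in its affine hull. Let $C(V)$ be the space of continuous functions on $V$. Maxima, minima, and Lipschitz constants are taken over $V$. We write $\osc f=\max f-\min f$ and $p(f)=\int f\,dp$.

We are given a continuous $\psi:V\to[0,D^2]$ that is $1$-strongly convex, so that
\begin{equation}\label{eq:sc}
\psi(\bx)+\psi(\bx')-2\psi\big(\tfrac{\bx+\bx'}2\big)\ge\tfrac14\|\bx-\bx'\|^2~.
\end{equation}
In particular, $V$ has diameter at most $3D$. This covers the setting of \citep{CO20} with the same $D$: take as $\psi$ their Bregman divergence from a fixed point. We set $\psi=+\infty$ outside $V$.

The losses are convex and $L$-Lipschitz on $V$. With $\ell_0=0$, let $G_t\le2L$ be the Lipschitz constant of $\ell_t-\ell_{t-1}$, and let
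\[
v_t\triangleq\osc(\ell_t-\ell_{t-1}),\qquad c_t\triangleq\max(\ell_t-\ell_{t-1}),\qquad a_t\triangleq c_t+\ell_{t-1}-\ell_t~.
\]
Then $0\le a_t\le v_t\le3DG_t$ and $\bar V_t=\sum_{s\le t}c_s-\min\ell_t=\max\sum_{s\le t}a_s$. Hence $\bar V_t$ is non-decreasing in $t$, and $\bar V_T\le\sum_tv_t$.

For non-negative sequences $v=(v_t)$ and $h=(h_t)$, define
\begin{equation}\label{eq:K}
\K(v,h)\triangleq\inf_{\mu_0,\mu_1,\ldots>0}\ \left\{\sum_{j\ge0}\mu_j+\sum_{t=1}^T\sup_{j\ge0}\,\min\Big(v_t,\ \frac{dv_t^2}{\mu_j},\ \frac{64^{-j}h_t^2}{\mu_j}\Big)\right\}.
\end{equation}
One can read $\mu_j$ as the regret spent to locate the comparator at resolution $8^{-j}$. The function $\K$ is non-decreasing, homogeneous of degree one, and invariant under reordering the rounds. It is subadditive over a partition of the rounds (add the sequences $\mu$), and $\K(v,ch)\le c\,\K(v,h)$ for $c\ge1$ (multiply $\mu$ by $c$).

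\section{Chained Exponential Weights}\label{sec:pot}

We need a smoothed version of the map $F\mapsto\min F$. Exponential weights are stable under perturbations that are uniformly small, and strongly convex regularization is stable under perturbations with a small Lipschitz constant. We use both at every scale.

Let $\lambda=(\lambda_0,\lambda_1,\dots)$ be a positive sequence with $|\lambda|\triangleq\sum_j\lambda_j<\infty$, and put $\eta_k=d/\lambda_{k-1}$ for $k\ge1$. Given $\bx,\bz_1,\dots,\bz_n\in V$, define
\[
\by_0=\bx,\qquad\by_k=9\bz_k-8\by_{k-1},\qquad H_n(\bx,\bz_{1:n})=\frac1{D^2}\sum_{k=0}^n\lambda_k\psi(\by_k)~.
\]
The point $\by_k$ is an affine function of $(\bx,\bz_{1:k})$ in which $\bx$ has coefficient $(-8)^k$. So, the constraint $\by_k\in V$ confines $\bx$ to a copy of $V$ shrunk by $8^{-k}$ and placed by $\bz_{1:k}$. With $\nu$ the uniform distribution on $V$ and $F\in C(V)$, set
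\begin{align}
W^n_n(F;\bz_{1:n})&=\min_{\bx\in V}\ F(\bx)+H_n(\bx,\bz_{1:n}),\nonumber\\
W^n_{k-1}(F;\bz_{1:k-1})&=-\frac1{\eta_k}\ln\int e^{-\eta_kW^n_k(F;\bz_{1:k})}\,\nu(d\bz_k),\qquad k=n,\dots,1,\label{eq:rec}
\end{align}
where the value $+\infty$ is allowed. Our potential is $\Phi_\lambda(F)\triangleq\lim_nW_0^n(F)$. For the zero sequence $\lambda=0$ we let $\Phi_\lambda(F)=\min F$. The following properties are proved in Appendix~\ref{app:proofs}.

\begin{prop}\label{prop:basic}
The limit exists. The function $\Phi_\lambda(F)$ is concave in $F$, is non-decreasing in $F$ and in $\lambda$, and satisfies $\Phi_\lambda(F+c)=\Phi_\lambda(F)+c$ for constants $c$. Moreover,
\begin{equation}\label{eq:range}
\min F\le\Phi_\lambda(F)\le\min F+4|\lambda|,
\end{equation}
and for each $F$ there is a probability measure $p$ on $V$ such that
\begin{equation}\label{eq:tangent}
\Phi_\lambda(F')\le\Phi_\lambda(F)+p(F'-F),\qquad\forall F'\in C(V)~.
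\end{equation}
\end{prop}

We call $p$ a \emph{tangent measure} at $F$. Note that the error in \eqref{eq:range} does not depend on how steep $F$ is. This is why no factor $\ln T$ will appear.

\section{Two Stability Bounds}\label{sec:stab}

In this section $\lambda$ is positive, $F\in C(V)$ is convex, $\Phi=\Phi_\lambda$, and $p$ is a tangent measure at $F$. We bound the linearization error
\[
\delta(a)\triangleq\Phi(F)-\Phi(F-a)-p(a)\ \ge0
\]
for perturbations $a$ that need not be convex or concave. Let $\kappa_k=64^k\lambda_k/D^2$ and $\bar\eta_k=\max_{1\le j\le k}\eta_j$, with $\bar\eta_0=0$. Both bounds follow from the next lemma (proof in Appendix~\ref{app:proofs}), which uses boundedness on the first $k$ scales and strong convexity on the others.

\begin{lemma}\label{lem:master}
Let $k\ge0$ and let $f,f^+\in C(V)$ satisfy $0\le f\le b$ and
\begin{equation}\label{eq:pair}
f(\bx')\le f^+(\bx)+\frac{\kappa_k}4\|\bx-\bx'\|^2,\qquad\forall\bx,\bx'\in V~.
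\end{equation}
Then $\ \Phi(F)-\Phi(F-f)\le\min\big\{p(f^+)+\bar\eta_kb^2/4,\ e^{\bar\eta_kb}\,p(f^+)\big\}$.
\end{lemma}

\textbf{First Bound: Small Oscillation.} One application of the lemma gives a second-order estimate.

\begin{theorem}\label{thm:second}
If $a$ is $G$-Lipschitz and $\osc a\le v$, then $\delta(a)\le\bar\eta_kv^2/4+G^2/\kappa_k$ for every $k\ge0$.
\end{theorem}
\begin{proof}
Adding a constant, assume $0\le a\le v$. Since $Gs\le G^2/\kappa_k+\kappa_ks^2/4$ for all $s$, Lemma~\ref{lem:master} applies with $f=a$ and $f^+=a+G^2/\kappa_k$.
\end{proof}

\textbf{Second Bound: Small Mean.} The variability $V_T$ only counts increases of the loss, so it does not control $\sum_tv_t$. We will see that it controls the means of the functions $a_t$. To obtain a bound in terms of the mean, we cut $a$ into layers and treat each layer at its own scale.

\begin{theorem}\label{thm:first}
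Let $a\ge0$ be $G$-Lipschitz. Suppose that $\beta>0$, that $\lambda_j\ge2^{-j}\beta$ for all $j$, and that $\gamma\triangleq\sqrt dDG/\beta\le1/8$. Then $\delta(a)\le14\gamma\,p(a)$.
\end{theorem}
\begin{proof}
We may assume $G>0$. Let $s_k=8^{-k}DG/\sqrt d$ for $k\ge0$ and $s_{-1}=\infty$. The function $\chi_k(\alpha)=\min(\alpha,s_{k-1})-\min(\alpha,s_k)$ is non-decreasing, $1$-Lipschitz, and zero on $[0,s_k]$. The layers $a^{(k)}=\chi_k\circ a$ sum to $a$ uniformly. By concavity and continuity of $\Phi$,
\begin{equation}\label{eq:layers}
\Phi(F)-\Phi(F-a)\le\sum_{k\ge0}2^{-k-1}\big[\Phi(F)-\Phi(F-2^{k+1}a^{(k)})\big]~.
\end{equation}
Fix $k$ and let $e_k=2\cdot16^{-k}D^2G^2/\beta$. Then $e_k/s_k=2^{1-k}\gamma\le1$. Also $e_k\ge2^{k+1}G^2/\kappa_k$, because $\kappa_k\ge32^k\beta/D^2$. With $q=2^{-k-1}\frac{\kappa_k}4\|\bx-\bx'\|^2$, we therefore have $a(\bx')\le a(\bx)+e_k+q$, and so
\[
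a^{(k)}(\bx')\le\chi_k\big(a(\bx)+e_k\big)+q~.
\]
For $\alpha\ge0$, checking the cases $\alpha\ge s_k$ and $\alpha<s_k$ gives
\[
\chi_k(\alpha+e_k)-\chi_k(\alpha)\le\min\big(e_k,(\alpha+e_k-s_k)_+\big)\le\frac{e_k}{s_k}\,\alpha~.
\]
Thus \eqref{eq:pair} holds for $f=2^{k+1}a^{(k)}$ and $f^+=2^{k+1}(a^{(k)}+2^{1-k}\gamma a)$. For $k\ge1$ we can take $b=2^{k+1}s_{k-1}$, and $\bar\eta_k\le2^{k-1}d/\beta$ gives $\bar\eta_kb\le8\cdot2^{-k}\gamma\le4\gamma$. For $k=0$ we have $\bar\eta_kb=0$. By Lemma~\ref{lem:master}, the right side of \eqref{eq:layers} is at most
\[
e^{4\gamma}\sum_{k\ge0}p\big(a^{(k)}+2^{1-k}\gamma a\big)=e^{4\gamma}(1+4\gamma)\,p(a)\le e^{8\gamma}p(a)\le(1+14\gamma)\,p(a),
\]
where we used $e^s\le1+(e-1)s$ on $[0,1]$.
\end{proof}

\section{Adapting to the Variability with AdaChain}\label{sec:ada}

\textbf{AdaChain.} Algorithm~\ref{alg} adds one more copy of the last loss to the cumulative loss and plays the mean of a tangent measure there. When $\lambda_t\ne0$, Theorem~\ref{thm:second} with $k=0$ shows that this point is the gradient of $\bt\mapsto\Phi_t(F_t+\langle\bt,\cdot\rangle)$ at $\bt=0$. To tune $\lambda$, the algorithm tracks its regret $P_t$ against the potential. Each new record of $P_t$ raises all the $\lambda_j$ by geometrically decreasing amounts, and is also charged in full to the scale $j_t$ with the worst stability bound.

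\begin{algorithm}[t]
\caption{AdaChain}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $V$, $\psi$, $D$. Set $S_0=\ell_0=0$, $P_0=M_0=0$, and $m_{0,j}=0$ for all $j\ge0$
\FOR{$t=1,2,\dots$}
\STATE Set $\lambda_{t,j}=(2^{-j}M_{t-1}+m_{t-1,j})/24$ for $j\ge0$, and $\Phi_t=\Phi_{\lambda_t}$
\STATE Play the mean $\bx_t$ of a tangent measure $p_t$ of $\Phi_t$ at $F_t=S_{t-1}+\ell_{t-1}$
\STATE Observe $\ell_t$. Set $S_t=S_{t-1}+\ell_t$, $\ P_t=\sum_{s\le t}\ell_s(\bx_s)-\Phi_t(S_t)$, $\ M_t=\max(M_{t-1},P_t)$
\STATE Let $\omega_{t,j}=\min(dv_t^2,64^{-j}D^2G_t^2)$, and let $k_t$ be the least $k\ge0$ with $8^{-k}DG_t\le\sqrt d\,v_t$
\STATE Let $j_t$ minimize $\lambda_{t,j}/\omega_{t,j}$ over $0\le j\le k_t$ (take $j_t=0$ if $v_t=0$)
\STATE Set $m_{t,j}=m_{t-1,j}+(M_t-M_{t-1})\mathbf 1\{j=j_t\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The sequence $\lambda_t$ is either zero or positive, and it is non-decreasing in $t$. Since $\sum_jm_{t,j}=M_t$, we have $|\lambda_t|=M_{t-1}/8$. So, \eqref{eq:range} gives
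\begin{equation}\label{eq:PR}
\min F\le\Phi_t(F)\le\min F+M_{t-1}/2\qquad\text{and}\qquad P_t\le R_t\le\tfrac32M_t~.
\end{equation}
We first bound the loss of a learner that is one step ahead. The lemma plays the role of \citep[Lemma~5.1]{CO20} and is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:ahead}
For $1\le\rho\le\tau\le T$,
\[
\sum_{t=\rho}^\tau p_{t+1}(\ell_t)\le\Phi_{\tau+1}(S_\tau)-\Phi_\rho(S_{\rho-1})-\sum_{t=\rho+1}^\tau\frac{\lambda_{t,0}}{12D^2}\|\bx_{t+1}-\bx_t\|^2~.
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every $T$, all convex $L$-Lipschitz losses, and all $\bg_t\in\partial\ell_t(\bx_t)$, Algorithm~\ref{alg} satisfies simultaneously
\begin{align}
R_T&\le2\big(\ell_1(\bx_1)-\min\ell_T+V_T\big)\le2\bar V_T,\label{eq:m1}\\
R_T&\le62\,D\sqrt{\textstyle\sum_{t=1}^T\|\bg_t\|_\star^2},\label{eq:m2}\\
R_T&\le100\,d^{1/4}\sqrt{DL\bar V_T},\label{eq:m3}\\
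R_T&\le45\,\K\big((v_t),(DG_t)\big)~.\label{eq:m4}
\end{align}
\end{theorem}

\begin{proof}
Let $M=M_T$, so that $R_T\le\frac32M$. All right sides are non-negative, so we may assume $M>0$. Choose $\tau\le T$ with $P_\tau=M$, and let $\rho\le\tau$ be the first round with $P_\rho\ge M/4$. Then
\begin{equation}\label{eq:window}
R_\tau\ge M,\qquad P_\tau-P_{\rho-1}\ge\tfrac34M,\qquad\lambda_{t,j}\ge2^{-j}M/96\quad\text{for }t>\rho~.
\end{equation}
We will often use Jensen's inequality in the form $\ell_s(\bx_t)\le p_t(\ell_s)$.

\emph{Proof of \eqref{eq:m1}.} Since $\Phi_1(S_0)=0$, Lemma~\ref{lem:ahead} and \eqref{eq:PR} give, for $t\le T$,
\begin{equation}\label{eq:btl}
\sum_{s=1}^tp_{s+1}(\ell_s)\le\min S_t+M/2~.
\end{equation}
Let $X_t=\ell_1(\bx_1)-\min\ell_t+V_t=\bar V_t-a_1(\bx_1)$, which is non-decreasing in $t$. Then
\[
R_t\le M/2+\sum_{s=1}^t\big(\ell_s(\bx_s)-\ell_s(\bx_{s+1})\big)\le M/2+X_t\le M/2+X_T~.
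\]
Taking $t=\tau$ gives $M\le2X_T\le2\bar V_T$. Taking $t=T$ now gives \eqref{eq:m1}.

\emph{Proof of \eqref{eq:m2}.} By monotonicity in $\lambda$ and \eqref{eq:PR},
\[
\tfrac34M\le P_\tau-P_{\rho-1}\le\sum_{t=\rho}^\tau\ell_t(\bx_t)-\Phi_{\tau+1}(S_\tau)+M/2+\Phi_\rho(S_{\rho-1})~.
\]
Apply Lemma~\ref{lem:ahead} and use $\ell_t(\bx_t)-p_{t+1}(\ell_t)\le\|\bg_t\|_\star\|\bx_t-\bx_{t+1}\|$. With $\Gamma^2=D^2\sum_t\|\bg_t\|_\star^2$, we get
\[
\frac M4\le3D\|\bg_\rho\|_\star+\sum_{t=\rho+1}^\tau\frac{3D^2\|\bg_t\|_\star^2}{\lambda_{t,0}}\le3\Gamma+\frac{288\,\Gamma^2}M~.
\]
Hence $M\le41\Gamma$, which gives \eqref{eq:m2}.

For the two remaining bounds, let $\delta_t=\Phi_t(F_t)-\Phi_t(F_t-a_t)-p_t(a_t)\in[0,v_t]$. We have $S_t=F_t+c_t-a_t$, and $\Phi_t(S_{t-1})\le\Phi_t(F_t)-p_t(\ell_{t-1})$ by \eqref{eq:tangent}. Therefore
\begin{equation}\label{eq:step}
P_t-P_{t-1}\le p_t(\ell_t)-\Phi_t(S_t)+\Phi_t(S_{t-1})\le\delta_t~.
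\end{equation}

\emph{Proof of \eqref{eq:m3}.} By \eqref{eq:btl} and \eqref{eq:window}, the means of the $a_t$ satisfy
\[
\sum_{t=1}^\tau p_t(a_t)=\sum_{t=1}^\tau c_t-p_{\tau+1}(\ell_\tau)+\sum_{t=1}^\tau p_{t+1}(\ell_t)-\sum_{t=1}^\tau p_t(\ell_t)\le\bar V_\tau+\frac M2-R_\tau\le\bar V_T~.
\]
Let $A=\sqrt dDL$. If $M<1536A$, then $M\le2\bar V_T$ gives $M^2\le3072A\bar V_T$. Otherwise, Theorem~\ref{thm:first} applies in all rounds $t>\rho$ with $G=2L$, $\beta=M/96$, and $\gamma=192A/M\le1/8$. Also, $\delta_\rho\le v_\rho\le6DL\le M/256$. Summing \eqref{eq:step} from $\rho$ to $\tau$,
\[
\frac34M\le\frac M{256}+\frac{2688A}M\,\bar V_T~.
\]
In both cases $M\le61\sqrt{A\bar V_T}$, which gives \eqref{eq:m3}.

\emph{Proof of \eqref{eq:m4}.} Fix a positive sequence $\mu$ and let $\phi_t=\sup_j\min(v_t,\omega_{t,j}/\mu_j)$. By \eqref{eq:step}, $M_t-M_{t-1}\le\delta_t$, so we can ignore rounds with $v_t=0$. We have $\omega_{t,j}=dv_t^2$ for $j<k_t$, and $\omega_{t,k_t}=64^{-k_t}D^2G_t^2$. So, if $\lambda_t\ne0$, Theorem~\ref{thm:second} with $k=k_t$ gives
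\[
\delta_t\le\frac54\max_{j\le k_t}\frac{\omega_{t,j}}{\lambda_{t,j}}=\frac54\,\frac{\omega_{t,j_t}}{\lambda_{t,j_t}}~.
\]
Fix $j$ and consider the rounds with $j_t=j$. In those with $m_{t-1,j}\ge\mu_j$, we have $\lambda_{t,j}\ge\mu_j/24$, and so $M_t-M_{t-1}\le30\phi_t$. The others increase $M_t$ by at most $\mu_j+v_s$ in total, where $s$ is the last of them.

To bound $v_s$, note that $\omega_{s,j}\ge\omega_{s,k_s}\ge v_s^2/64$. This follows from the minimality of $k_s$ if $k_s\ge1$, and from $v_s\le3DG_s$ if $k_s=0$. Hence, either $v_s\le8\mu_j$, or $v_s\le64\omega_{s,j}/v_s\le8\omega_{s,j}/\mu_j$ and thus $v_s\le8\phi_s$. Summing over $j$ gives $M\le9\sum_j\mu_j+30\sum_t\phi_t$. Taking the infimum over $\mu$ gives \eqref{eq:m4}.
\end{proof}

Bounds \eqref{eq:m1} and \eqref{eq:m2} recover \eqref{eq:old}, with $\min\ell_T$ in place of $\ell_T(\bx_{T+1})$ and a larger constant in the second term. The improvements are \eqref{eq:m3} and \eqref{eq:m4}. Choosing $\mu_j=2^{-j}\mu_0$ in \eqref{eq:K} shows that \eqref{eq:m4} also contains the gradient-variation rate $\mathcal O\big(D\sqrt{\sum_tG_t^2}\big)$.

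\textbf{Lower Bound.} The \emph{minimax regret} of a class of loss sequences is the infimum, over randomized algorithms that know the class, of the supremum of $\E R_T$ over the class. The next theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $V$ be the ball of radius $r$ of any norm on $\R^d$, $d\ge1$, and let $2Lr=\eps_1\ge\eps_2\ge\dots\ge\eps_T\ge0$. The class of convex $L$-Lipschitz losses with $v_t\le\eps_t$ for all $t$ has minimax regret at least $c\,\K(\eps,Lr)$, where $Lr$ denotes the constant sequence.
\end{theorem}

The choice $\eps_1=2Lr$ leaves the first loss unrestricted. On this class, \eqref{eq:m4} is at most $45\max(1,2D/r)\,\K(\eps,Lr)$. The two bounds thus match whenever $D=\mathcal O(r)$. This includes the Euclidean ball, where $D=r/\sqrt2$, and the $\ell_p$ balls for fixed $1<p\le2$. In particular, knowing the sequence $\eps$ in advance is worth at most a constant factor.

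\section{Explicit Rates and Examples}\label{sec:rates}

Two classes of losses are of special interest. The computation is in Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
Consider convex $L$-Lipschitz losses on the Euclidean ball of radius $r$ in $\R^d$. Up to universal constants, the minimax regret is
\begin{align*}
&\min\Big\{B,\ d^{1/4}\sqrt{LrB},\ Lr\sqrt T\Big\}&&\text{if }\bar V_T\le B,\\
&Lr+\min\Big\{\eps T,\ \eps\sqrt{dT\ln\big(e+\tfrac{Lr}{\eps\sqrt d}\big)},\ Lr\sqrt T\Big\}&&\text{if }v_t\le\eps\text{ for all }t\ge2,
\end{align*}
for every $B>0$ and $0<\eps\le2Lr$. AdaChain attains both rates.
\end{corollary}

\textbf{AdaImplicit Is Suboptimal.} The gap is not due to the analysis in \citep{CO20}. Let $V=[-1,1]$ and $\ell_t(x)=|x-(-1)^t\alpha|$ with $\alpha=1/(3\sqrt T)$. With the quadratic regularizer, AdaImplicit takes $x_{t+1}$ to minimize $\ell_t(x)+\frac{\theta_t}2(x-x_t)^2$, where $\theta_1=0$ and $0\le\theta_{t+1}-\theta_t\le\ell_t(x_t)/2$. By induction, $\theta_t\le1+\alpha T\le1/(2\alpha)$ and $x_{t+1}=(-1)^t\alpha$. So it pays $2\alpha$ in each round after the first, and $R_T(0)\ge\alpha(T-2)=\Omega(\sqrt T)$. Since $v_t=4\alpha$ for $t\ge2$, AdaChain has regret $\mathcal O(\sqrt{\ln T})$.

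\textbf{Jumps and Drift Together.} On the Euclidean unit ball, let $L=1$ and $T=d^3$. Allow $d$ arbitrary changes of the loss, and let $v_t\le T^{-1/2}$ in the other rounds. On this class, \eqref{eq:old} and the gradient-variation bounds give $d^{3/2}$, optimistic exponential weights give $d\sqrt{\ln d}$, and \eqref{eq:m3} gives $d$. By subadditivity of $\K$, bound \eqref{eq:m4} gives $\mathcal O(\sqrt{d\ln d})$.

\textbf{A Second Route to the Euclidean Case of \eqref{eq:m3}.} Take the Euclidean unit ball with known $L=1$, and shift each loss to have minimum zero. This changes neither $R_T$ nor $\bar V_T$. Playing a minimizer of $\ell_{t-1}$ has total loss at most $\bar V_T$ \citep{CO21}. The algorithm of \citep[Theorem~1]{Sak26} has total loss at most $\Delta^\star+\mathcal O(\sqrt d+d^{1/4}\sqrt{\Delta^\star})$. If $\Delta^\star\ge\bar V_T$, the first strategy has non-positive regret. Otherwise, the second has regret $\mathcal O(\sqrt d+d^{1/4}\sqrt{\bar V_T})$. Averaging the two with a small-loss experts algorithm \citep{ACG02} costs only $\mathcal O(1+\sqrt{\bar V_T})$ more. This gives regret $\mathcal O(\sqrt d+d^{1/4}\sqrt{\bar V_T})$ without any nested integrals.

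\section{Conclusions}

For Lipschitz losses, linear dependence on the temporal variability is optimal only until the variability reaches order $\sqrt dDL$. Past that point the regret grows as its square root, and it is smaller still when the change is spread over many rounds. Three questions remain. The first is whether \eqref{eq:m4} can be attained in polynomial time. The second is the minimax regret when the bounds $\eps_t$ arrive in a prescribed non-monotone order, where our upper bound holds but our lower bound does not apply. The third is whether similar gains hold against moving comparators.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For $\lambda=0$ the claims about $F$ are clear, with $p$ a point mass at a minimizer. Let $\lambda$ be positive. The function $W_n^n(F;\cdot)$ is lower semicontinuous, so all the $W_k^n(F;\cdot)$ are Borel. We claim that
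\[
W_n^n\le W_n^{n+1}\le W_n^n+\lambda_{n+1}+\lambda_n\ln9~.
\]
The first inequality holds because $H_{n+1}\ge H_n$. For the second, assume that $W_n^n$ is finite and take a minimizer $\bx$, so that $\by_n\in V$. The set $\frac89\by_n+\frac19V$ lies in $V$ and has $\nu$-measure $9^{-d}$. For $\bz_{n+1}$ in this set, $\by_{n+1}\in V$, and so $W_{n+1}^{n+1}\le W_n^n+\lambda_{n+1}$. Restricting the integral in \eqref{eq:rec} to this set proves the claim.

The operation \eqref{eq:rec} is monotone and commutes with adding constants, so the same inequalities hold between $W_k^n$ and $W_k^{n+1}$ for $k\le n$. Let $Z_k$ be the set where $W_k^k(F;\cdot)$ is finite, which does not depend on $F$. As $n\to\infty$, the functions $W_k^n$ increase uniformly on $Z_k$ to a finite limit $W_k$, and they are infinite outside $Z_k$. The limits still satisfy \eqref{eq:rec}, and $W_0=\Phi_\lambda$. Since $\min F\le W_0^0\le\min F+\lambda_0$ and $1+\ln9<4$, we get \eqref{eq:range}.

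As a function of $F$, $W_n^n$ is concave, is monotone, and commutes with constants. These properties are preserved by \eqref{eq:rec}, concavity by H\"older's inequality, and by limits. So they hold for every $W_k$ on $Z_k$. Increasing $\lambda$ increases $H_n$ and decreases each $\eta_k$. By Jensen's inequality, the latter can only increase the right side of \eqref{eq:rec}. Together with \eqref{eq:range}, which covers the comparison with $\lambda=0$, this gives monotonicity in $\lambda$.

Finally, $\Phi_\lambda$ is concave and $1$-Lipschitz on $C(V)$. By the Hahn--Banach and Riesz theorems, \eqref{eq:tangent} holds for a signed measure $p$. Taking $F'\ge F$ shows that $p\ge0$, and taking $F'=F\pm1$ shows that $p(1)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
The Pr\'ekopa--Leindler inequality \citep[see][]{Gar02} states that non-negative integrable functions on $\R^d$ with $h_0(\frac{\bz+\bz'}2)^2\ge h_1(\bz)h_2(\bz')$ for all $\bz,\bz'$ satisfy $(\int h_0)^2\ge\int h_1\int h_2$.

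\emph{Scales finer than $k$.} Fix $n\ge k$. We show by downward induction on $j=n,\dots,k$ that, whenever $\bz_{1:k}=\bz'_{1:k}$,
\begin{equation}\label{eq:mid}
W_j^n(F+f^+;\bz_{1:j})+W_j^n(F-f;\bz'_{1:j})\ge2W_j^n\big(F;\tfrac{\bz_{1:j}+\bz'_{1:j}}2\big)~.
\end{equation}
For $j=n$, assume the left side is finite and let $\bx,\bx'$ be the two minimizers. Then $\by_k-\by'_k=(-8)^k(\bx-\bx')$. Apply \eqref{eq:sc} to the $k$-th term of $H_n$, and convexity to $F$ and to the other terms. This shows that the left side exceeds the right side by at least $f^+(\bx)-f(\bx')+\frac{\kappa_k}4\|\bx-\bx'\|^2\ge0$.

To pass from $j>k$ to $j-1$, apply the Pr\'ekopa--Leindler inequality to the three functions $e^{-\eta_jW_j^n}$ of the last variable, extended by zero outside $V$. Taking $j=k$ in \eqref{eq:mid} and letting $n\to\infty$, we obtain on $Z_k$
\begin{equation}\label{eq:xi}
\xi\triangleq W_k(F)-W_k(F-f)\le W_k(F+f^+)-W_k(F),
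\end{equation}
and $0\le\xi\le b$ by monotonicity. For $k=0$, the lemma follows from \eqref{eq:xi} and \eqref{eq:tangent}.

\emph{The first $k$ scales.} Let $k\ge1$ and $\eta=\bar\eta_k$. Draw $\bz_1,\dots,\bz_k$ in turn, giving $\bz_j$ the conditional density $\exp\big(\eta_jW_{j-1}(F;\bz_{1:j-1})-\eta_jW_j(F;\bz_{1:j})\big)$ with respect to $\nu$. By \eqref{eq:rec} this is a probability density, and $\bz_{1:j}\in Z_j$ almost surely. For $F'\in C(V)$, the bounded variables $\xi_j=W_j(F')-W_j(F)$ satisfy
\[
e^{-\eta_j\xi_{j-1}}=\E\big[e^{-\eta_j\xi_j}\mid\bz_{1:j-1}\big]~.
\]
Raising to the power $\eta/\eta_j\ge1$ and using Jensen's inequality, we get $\E e^{-\eta\xi_{j-1}}\le\E e^{-\eta\xi_j}$. Hence $\Phi(F')-\Phi(F)\ge-\frac1\eta\ln\E e^{-\eta\xi_k}$. We use this with $F'=F-f$ and with $F'=F+f^+$. By \eqref{eq:xi} and \eqref{eq:tangent},
\[
\Phi(F)-\Phi(F-f)\le\frac1\eta\ln\E e^{\eta\xi},\qquad-\frac1\eta\ln\E e^{-\eta\xi}\le p(f^+)~.
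\]
Hoeffding's lemma gives $\ln\E e^{\eta\xi}+\ln\E e^{-\eta\xi}\le\eta^2b^2/4$, which proves the first bound. The second follows from
\[
\ln\E e^{\eta\xi}\le\E\big[e^{\eta\xi}-1\big]\le e^{\eta b}\,\E\big[1-e^{-\eta\xi}\big]\le-e^{\eta b}\ln\E e^{-\eta\xi}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ahead}]
Let $\lambda\le\lambda'$ and let $F,F'$ be convex. Take tangent measures $p$ of $\Phi_\lambda$ at $F$ and $p'$ of $\Phi_{\lambda'}$ at $F'$, with means $\bx$ and $\bx'$. We claim that
\begin{equation}\label{eq:growth}
p'(F'-F)\le\Phi_{\lambda'}(F')-\Phi_\lambda(F)-\frac{\lambda_0}{4D^2}\|\bx-\bx'\|^2~.
\end{equation}
For $\lambda=0$ this follows from \eqref{eq:tangent} and monotonicity in $\lambda$. Otherwise, Theorem~\ref{thm:second} with $k=0$ and $a=-\langle\bt,\cdot\rangle$ gives the first inequality in
\[
\Phi_\lambda(F)+\langle\bt,\bx\rangle-\frac{D^2\|\bt\|_\star^2}{\lambda_0}\le\Phi_\lambda\big(F+\langle\bt,\cdot\rangle\big)\le\Phi_{\lambda'}(F')+p'(F-F')+\langle\bt,\bx'\rangle~.
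\]
Optimizing over $\bt$ proves \eqref{eq:growth}.

Let $\hat p_t$ be a tangent measure of $\Phi_t$ at $S_{t-1}$, with mean $\hat\bx_t$. Apply \eqref{eq:growth} to $(\lambda_t,S_{t-1})$ and $(\lambda_{t+1},S_t)$. Then apply it to $(\lambda_{t+1},S_t)$ and $(\lambda_{t+1},S_t+\ell_t)$ in both orders. The sum of the three inequalities is
\[
p_{t+1}(\ell_t)\le\Phi_{t+1}(S_t)-\Phi_t(S_{t-1})-\frac{\lambda_{t,0}\|\hat\bx_{t+1}-\hat\bx_t\|^2+2\lambda_{t+1,0}\|\bx_{t+1}-\hat\bx_{t+1}\|^2}{4D^2}~.
\]
Sum over $t=\rho,\dots,\tau$, and assign half of the last squared term to round $t$ and half to round $t+1$. Each round $\rho<t\le\tau$ then receives at least
\[
\frac{\lambda_{t,0}}{4D^2}\Big(\|\bx_t-\hat\bx_t\|^2+\|\hat\bx_t-\hat\bx_{t+1}\|^2+\|\hat\bx_{t+1}-\bx_{t+1}\|^2\Big)\ge\frac{\lambda_{t,0}}{12D^2}\|\bx_t-\bx_{t+1}\|^2~.\qedhere
\]
\end{proof}

\subsection{Lower Bound}\label{app:lower}

By scaling, let $L=r=1$. Write $\mathcal R$ for the minimax regret in Theorem~\ref{thm:lower}. Repeating in every round a linear loss of dual norm one, with a single random sign, shows that $\mathcal R\ge1$.

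Let $d'=\lceil d/2\rceil$. By the proportional Dvoretzky--Rogers factorization of \citet{BS88}, there is a universal $C_0\ge1$ such that every norm on $\R^d$ admits vectors $\be_1,\dots,\be_{d'}$ with
\[
\max_i|s_i|\le\Big\|\sum_is_i\be_i\Big\|\le C_0\Big(\sum_is_i^2\Big)^{1/2},\qquad\forall s\in\R^{d'}~.
\]
For the Euclidean norm, orthonormal vectors give $C_0=1$. By the Hahn--Banach theorem, there are linear functionals $\pi_i$ of dual norm at most one with $\pi_i(\be_l)=\mathbf 1\{i=l\}$.

Put $w_t=\eps_{t+1}$ for $t<T$, and $w_T=0$. A \emph{schedule} consists of at most $d'$ widths $b_i>0$ with $\sum_ib_i^2\le1$ and, for each round $t$, a stage $j(t)\ge0$, a coordinate $i(t)$, and an amplitude $\alpha_t$. We require that $j(t)$ is non-decreasing and that $0\le\alpha_t\le\min(w_t,8^{-j(t)}b_{i(t)})$. With $I_{j,i}=\{t:j(t)=j,\ i(t)=i\}$, the \emph{value} of the schedule is
\[
Y=\sum_{j,i}\Big(\sum_{t\in I_{j,i}}\alpha_t^2\Big)^{1/2}~.
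\]

\begin{lemma}\label{lem:schedule}
Every schedule satisfies $Y\le22C_0\mathcal R$.
\end{lemma}
\begin{proof}
The adversary plays random affine losses inside a box. Outside the box it hides them under a convex wall, which keeps the variability small. After each stage, the box shrinks towards its best corner.

\emph{Boxes.} Let $\zeta_j=3\cdot8^{-j}$ and $j(0)=0$. Define the delays $o_0=0$ and
\[
o_t=\big(o_{t-1}+\zeta_{j(t-1)}-\zeta_{j(t)}-w_t/2\big)_+~.
\]
Summing the increments of $o_t$ gives $\sum_{t:o_t>0}w_t\le6$. Let $\tilde\alpha_t=\alpha_t/(8C_0)$ if $o_t=0$, and $\tilde\alpha_t=0$ otherwise. With independent uniform signs $\sigma_t$, let $\Sigma_{j,i}=\sum_{t\in I_{j,i}}\sigma_t\tilde\alpha_t$. The box $Q_j=\prod_i[z_{j,i}-r_{j,i},z_{j,i}+r_{j,i}]$ is given by
\[
r_{j,i}=8^{-j}b_i/C_0,\qquad z_{0,i}=0,\qquad z_{j+1,i}=z_{j,i}-\tfrac78r_{j,i}\operatorname{sign}\Sigma_{j,i}~.
\]
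These boxes are nested. Let $N_j(\bx)$ be the $\ell_\infty$ distance from $(\pi_i(\bx))_i$ to $Q_j$. It is convex and $1$-Lipschitz. Since $Q_j$ has $\ell_\infty$ diameter at most $2\cdot8^{-j}$, we have $N_j\le N_{j+1}\le N_j+\zeta_j-\zeta_{j+1}$.

\emph{Losses.} Define the walls $\bar N_0=N_0$ and $\bar N_t=\max(\bar N_{t-1},N_{j(t)}-o_t)$. Then $0\le\bar N_t\le N_{j(t)}$, with $\bar N_t=N_{j(t)}$ if $o_t=0$. Moreover, $N_{j(t)}-o_t\le N_{j(t-1)}-o_{t-1}+w_t/2$, so that $0\le\bar N_t-\bar N_{t-1}\le w_t/2$. For $t\in I_{j,i}$, set
\[
A_t(\bx)=\sigma_t\tilde\alpha_t\,\frac{\pi_i(\bx)-z_{j,i}}{r_{j,i}},\qquad\ell_t=\max\big(A_t,\ \bar N_t-\tilde\alpha_t\big)~.
\]
Since $\tilde\alpha_t\le r_{j,i}$, the loss is convex and $1$-Lipschitz. We also have $|A_t|\le\tilde\alpha_t+\bar N_t$, because either $A_t=0$ or $\bar N_t=N_j$. Hence $|\ell_t-\bar N_t|\le\tilde\alpha_t\le w_t/8$. For $t\ge2$, this gives
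\[
v_t\le w_t/2+w_t/4+w_{t-1}/4\le w_{t-1}=\eps_t~.
\]
As $v_1\le2$, the losses belong to the class for every choice of the signs.

\emph{Regret.} The point $\bx_t$ and the box $Q_{j(t)}$ are jointly independent of $\sigma_t$, so $\E\ell_t(\bx_t)\ge\E A_t(\bx_t)=0$. Let $J=j(T)+1$ and $\bu=\sum_iz_{J,i}\be_i$. The center of $Q_J$ lies in all earlier boxes. Thus $\|\bu\|\le C_0(\sum_ir_{0,i}^2)^{1/2}\le1$ and $\bar N_t(\bu)=0$, so that $\ell_t(\bu)=A_t(\bu)$. Since this center lies in $Q_{j+1}$ for each $j<J$,
\[
\sum_t\ell_t(\bu)=\sum_{j<J}\sum_i\Sigma_{j,i}\,\frac{z_{J,i}-z_{j,i}}{r_{j,i}}\le-\frac34\sum_{j,i}|\Sigma_{j,i}|~.
\]
Khintchine's inequality \citep{Sza76} gives $\E|\Sigma_{j,i}|\ge(\frac12\sum_{t\in I_{j,i}}\tilde\alpha_t^2)^{1/2}$. Discarding the rounds with $o_t>0$ lowers the value by at most $6$. Hence $\mathcal R\ge(Y-6)/(16C_0)$, and $\mathcal R\ge1$ completes the proof.
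\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $w_t>0$, let $k(t)$ be the least $k\ge0$ with $8^{-k}\le\sqrt dw_t$, and let
\[
f_t(\mu)=\min\big(w_t,\ \min(1,dw_t^2)/\mu\big)~.
\]
Since $w_t$ is non-increasing, the groups $E_n=\{t:2^n-1\le k(t)\le2^{n+1}-2\}$, $n\ge0$, are consecutive intervals. For each non-empty group, let $\mu^{(n)}>0$ solve $\sum_{t\in E_n}f_t(\mu)=2^{n-1}\mu$, and call this common value $U_n$. A solution exists because the left side is continuous, positive, and non-increasing.

With $J_n=2^{n+1}-2$, take $\mu_j=\sum_n\mu^{(n)}\min(1,2^{J_n-j})$ in \eqref{eq:K}. Then $\sum_j\mu_j=4\sum_nU_n$. For $t\in E_n$, the term of $w_t$ is at most $f_t(\mu^{(n)})$. Indeed, $\mu_j\ge\mu^{(n)}$ for $j\le J_n$, while for $j>J_n$ we have $64^{-j}/\mu_j\le64^{-k(t)}/\mu^{(n)}\le\min(1,dw_t^2)/\mu^{(n)}$. The term of $\eps_1$ is at most $2$. Therefore
\begin{equation}\label{eq:KU}
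\K(\eps,1)\le2+5\sum_nU_n,
\end{equation}
which also holds when all groups are empty. We now build two schedules. Rounds that are not mentioned get amplitude zero and any stage that keeps $j(t)$ monotone.

\emph{The group $E_0$.} We only use stage $0$. Let $N=|E_0|$ and $\mu=\mu^{(0)}$. If $N\le d'$, give each round its own coordinate, with $b_{i(t)}=\alpha_t=f_t(\mu)$. Then $\sum_ib_i^2\le U_0/\mu\le1$ and $Y=U_0$. If $N>d'$, take $b_i=\alpha_t=1/\sqrt d$ and assign the $d'$ coordinates cyclically. Each gets at least $N/(2d')$ rounds, so $Y\ge\sqrt N/2$. Also, $U_0=\mu/2\le N/\mu$ gives $U_0^2\le N/2$. In both cases $U_0\le2Y$.

\emph{The groups $E_n$ with $n\ge1$.} Take $b_i=1/\sqrt d$ for $i\le d'$. Fix $n$, write $\mu=\mu^{(n)}$, and call $f_t(\mu)$ the weight of round $t$. Scan $E_n$ in order and close a block as soon as its weight reaches $\mu$. This produces between $1$ and $2^{n-1}$ blocks, whose total weight is at least $U_n/2$. Give them distinct increasing stages in $\{2^{n-1}-1,\dots,2^n-2\}$. These ranges are disjoint and increasing in $n$. For a round in a block we have $j(t)\le k(t)-1$, so $w_t\le8^{-j(t)}/\sqrt d$ and we can take $\alpha_t=w_t$.

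Within a block, assign the coordinates cyclically. The following estimate is in the spirit of \citet{MS90}. Let $y_1\ge y_2\ge\cdots$ be the amplitudes in the block, padded with zeros, and let $Y'$ be its contribution to the value. Each coordinate receives a sum of squares of at least $\sum_{l\ge1}y_{ld'}^2\ge\frac1{d'}\sum_{s>d'}y_s^2$. Thus $Y'^2\ge d'\sum_{s>d'}y_s^2$, and clearly $Y'\ge\sum_{s\le d'}y_s$. The weight of the block is therefore at most $Y'+2Y'^2/\mu$. As it is at least $\mu$, we get $Y'\ge\mu/2$. By construction the weight is at most $\mu+y_1\le3Y'$. Summing over all blocks gives $\sum_{n\ge1}U_n\le6Y$.

Applying Lemma~\ref{lem:schedule} to the two schedules, \eqref{eq:KU} becomes $\K(\eps,1)\le2+880\,C_0\mathcal R\le882\,C_0\mathcal R$.
\end{proof}

\subsection{Explicit Rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $L=r=1$. The first upper bound follows from \eqref{eq:m1}, \eqref{eq:m3}, and the gradient-variation consequence of \eqref{eq:m4}. For the lower bound, let $\Lambda=\min\{B,d^{1/4}\sqrt B,\sqrt T\}$.

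If $\Lambda<4$, repeat a linear loss of norm $\min(1,B/2)$ with a single random sign. Then $\bar V_T\le B$, and the expected regret is at least $\min(1,B/2)\ge\Lambda/4$.

If $\Lambda\ge4$, let $n=\lfloor\Lambda^2/4\rfloor\le T-1$. Take $\eps_1=2$, then $n$ bounds equal to $\min(n,d)^{-1/2}$, and then zeros. Every sequence in this class has $\bar V_T\le\sum_t\eps_t=2+\max(\sqrt n,n/\sqrt d)\le B$. Keeping only $j=0$ in \eqref{eq:K},
\[
\K(\eps,1)\ge\inf_{\mu_0>0}\big\{\mu_0+n\min(n^{-1/2},1/\mu_0)\big\}\ge\sqrt n\ge\Lambda/3,
\]
and Theorem~\ref{thm:lower} gives the claim.

For the second rate, by \eqref{eq:m4} and Theorem~\ref{thm:lower} it suffices to evaluate $\K$ at $v=(2,\eps,\dots,\eps)$ and $h=1$. Let $k$ be the least non-negative integer with $8^{-k}\le\sqrt d\eps$, and let $\omega=\min(1,d\eps^2)$. The choice $\mu_j=\mu\min(1,2^{k-j})$ gives
\[
\K\le2+\inf_{\mu>0}\big\{(k+2)\mu+(T-1)\min(\eps,\omega/\mu)\big\}~.
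\]
Conversely, the first round alone gives $\K\ge2$. For any sequence $(\mu_j)$, with $\mu=\min_{j\le k}\mu_j$, the objective in \eqref{eq:K} is at least $(k+1)\mu+(T-1)\min(\eps,\omega/(64\mu))$. So $\K$ is of order $1+\min\{\eps T,\sqrt{(k+1)\omega T}\}$. Finally, $(k+1)\omega$ is of order $\min\{1,d\eps^2\ln(e+1/(\eps\sqrt d))\}$.
\end{proof}

\end{document}
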